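# A short proof of probabilistic feasibility in data-driven multi-agent non-convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multi-agent mixed-integer programs in which each agent has uncertain linear local constraints, finitely many combinations of its discrete variables, and a dataset of independent samples of the uncertainty. Manieri, Falsone, and Prandini (2023) gave dataset sizes for which, with high confidence, every feasible solution of the sampled program satisfies a joint chance constraint. We give a short, self-contained proof of their theorem. The probabilistic step is one application of the binomial theorem: if $N$ samples admit, with probability $p$, a decision with violation probability above $\varepsilon$, then the expected number of violation patterns on those samples is at least $(1+\varepsilon)^Np$. No second sample, symmetrization, concentration inequality, or Vapnik–Chervonenkis dimension is used. The proof also yields smaller dataset sizes and does not require independence between different agents' datasets.

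**Keywords:** Data-driven optimization; Multi-agent mixed-integer programs; Chance constraints; Sample complexity

## 1. Introduction

This paper concerns cooperating agents whose local constraints depend on an uncertain parameter that is known only through data. Each agent enforces its constraints on its own samples, and the question is whether the resulting decision remains feasible for an unseen realization. When some variables are discrete, decentralized algorithms typically return a feasible point that need not be optimal. A useful guarantee must therefore cover all feasible points at once.

For convex programs, the scenario approach certifies the optimal solution (Campi & Garatti, 2008). Guarantees for the whole feasible region are usually drawn from Vapnik–Chervonenkis (VC) theory (Alamo, Tempo, & Camacho, 2009; de Farias & Van Roy, 2004; Lam & Li, 2022). In this way, Falsone, Molinari, and Prandini (2020) treated multi-agent mixed-integer linear programs with a common dataset, and Manieri, Falsone, and Prandini (2023) treated private datasets.

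The underlying VC bounds are classically proved by comparing the data with a second, fictitious sample, called a *ghost sample* (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1989; Haussler & Welzl, 1987; Vapnik & Chervonenkis, 1971). For finite set systems, Csikós and Mustafa (2022) present a folklore alternative based on Chernoff's bound and repeated subsampling. Closest to our argument is the moment identity used by Hanneke and Kontorovich (2026) for support vector machines. It keeps the ghost sample, but replaces the usual tail estimate by the event that all ghost points are errors.

In this paper, we prove both theorems of Manieri et al. (2023), for the same linear mixed-integer local constraints, using only the original samples. We count the subsets of the dataset that arise as the set of samples violated by some decision. Suppose that a bad decision survives the data with probability $p$. Then each subset $S$ arises with probability at least $\varepsilon^{|S|}p$, so on average at least $(1+\varepsilon)^Np$ subsets arise. Linear constraints produce only polynomially many subsets, and hence $p$ is exponentially small. The upper count is the classical one for hyperplane arrangements. The lower count is our contribution, and we are not aware of an earlier appearance of it.

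Section 2 states the problem and Section 3 contains the results with complete proofs. Section 4 compares them with earlier proofs and bounds, and Section 5 concludes.

**Notation.** We write $[N]=\{1,\dots,N\}$, and $|S|$ for the cardinality of a set $S$. Vector inequalities are component-wise. The law of the uncertainty is $\mathbb P$, while $\Pr$ and $\mathbb E$ denote probability and expectation with respect to the datasets.

## 2. Problem setting and data-driven formulation

There are $m$ agents. The decision $x_i$ of agent $i$ consists of $n_{c,i}$ continuous variables and of a vector of discrete variables, which ranges over a finite set $\Xi_i$ of $k_{d,i}$ combinations. Its local constraint set is

$$
X_i(\delta)=\{x_i\in\mathbb R^{n_{c,i}}\times\Xi_i:\ D_i(\delta)x_i\le d_i(\delta)\},
$$

where $\delta\in\Delta$ has an arbitrary, unknown law $\mathbb P$, and $D_i,d_i$ are measurable. The rows of this system are of three types:

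- (a) rows that do not depend on $\delta$;
- (b) rows that depend on $\delta$ but involve no continuous variable;
- (c) rows that depend on $\delta$ and involve continuous variables.

As in Manieri et al. (2023), $k_{c,i}$ counts only the rows of type (c). We take $k_{c,i}\ge1$, which is needed for their bound, (6) below, to be defined.

Agent $i$ holds a dataset $\mathcal D_i=(\delta_i^{(1)},\dots,\delta_i^{(N_i)})$ with $N_i\ge 1$, and forms the set

$$
\mathcal X_i=\bigcap_{j\in[N_i]}X_i(\delta_i^{(j)}).
$$

Given an arbitrary cost $J$ and coupling function $v$, the data-based program is

$$
\min_{x_1,\dots,x_m}J(x_1,\dots,x_m)\quad\text{subject to}\quad v(x_1,\dots,x_m)\le0,\quad x_i\in\mathcal X_i,\ \ i\in[m].\tag{1}
$$

The goal is to choose the $N_i$ so that, with high confidence, every feasible solution of (1) satisfies

$$
\mathbb P\{\delta\in\Delta:\ x_i\in X_i(\delta)\text{ for all }i\in[m]\}\ge1-\varepsilon.\tag{2}
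$$

We denote the violation probability of a local decision by $V_i(x_i)=\mathbb P\{\delta\in\Delta: x_i\notin X_i(\delta)\}$.

## 3. Probabilistic feasibility guarantees

We treat a single agent in Section 3.1 and combine the agents in Section 3.2. Section 3.3 covers two special cases.

### 3.1. Local feasibility guarantees

**Assumption 1.** The samples in $\mathcal D_i$ are independent, each with law $\mathbb P$.

For $\varepsilon_i\in(0,1)$, define the failure event

$$
F_i=\{\text{some }x_i\in\mathcal X_i\text{ has }V_i(x_i)>\varepsilon_i\}.\tag{3}
$$

The following statement contains Theorem 1 of Manieri et al. (2023), whose sample size condition is (6).

**Theorem 1.** *Let $\varepsilon_i,\beta_i\in(0,1)$. In the setting of Section 2 and under Assumption 1,*

$$
\Pr(F_i)\le k_{d,i}\left(\frac{3k_{c,i}}{\varepsilon_i}\right)^{n_{c,i}}e^{-\varepsilon_iN_i/3}.\tag{4}
$$

*Consequently, with confidence at least $1-\beta_i$, either $\mathcal X_i$ is empty or every $x_i\in\mathcal X_i$ satisfies $\mathbb P\{\delta: x_i\in X_i(\delta)\}\ge1-\varepsilon_i$, provided that*

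$$
N_i\ge\frac3{\varepsilon_i}\left[n_{c,i}\ln\frac{3k_{c,i}}{\varepsilon_i}+\ln\frac{k_{d,i}}{\beta_i}\right].\tag{5}
$$

*Condition (5) holds in particular if*

$$
N_i\ge\frac5{\varepsilon_i}\left[2n_{c,i}\log_2(4ek_{c,i})\ln\frac{40}{\varepsilon_i}+\ln\frac4{\beta_i}+\ln k_{d,i}\right].\tag{6}
$$

**Proof.** Drop the index $i$, and write $n=n_{c,i}$ and $k=k_{c,i}$. Let $C\supseteq\mathcal X$ be the deterministic set of points of $\mathbb R^n\times\Xi$ that satisfy the rows of type (a). The *violation pattern* of $x\in C$ is

$$
S(x)=\{j\in[N]:\ x\notin X(\delta^{(j)})\}.
$$

Let $\Pi$ be the number of distinct violation patterns as $x$ ranges over $C$. We bound $\Pi$ from below and from above.

*Step 1: Lower count.* Fix $S\subseteq[N]$ and condition on the samples with indices outside $S$. Let $F_S$ be the event that some $x\in C$ with $V(x)>\varepsilon$ satisfies the constraints of all those samples. This event depends only on those samples, and it contains $F$.

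If $F_S$ occurs, fix such an $x$. The samples indexed by $S$ are still independent with law $\mathbb P$. So $x$ violates all of them with conditional probability $V(x)^{|S|}\ge\varepsilon^{|S|}$, and in that case $S(x)=S$. Therefore

$$
\Pr(S\text{ is a violation pattern})\ge\varepsilon^{|S|}\Pr(F_S)\ge\varepsilon^{|S|}\Pr(F).
$$

Summing over all $S\subseteq[N]$ gives

$$
\mathbb E\,\Pi\ge(1+\varepsilon)^N\Pr(F).\tag{7}
$$

*Step 2: Upper count.* Fix $t\in(0,1]$. Given affine functions $f_1,\dots,f_L$ on an $n$-dimensional real affine space, group the points $y$ according to the set $\{\ell:f_\ell(y)>0\}$. The resulting nonempty classes, called *cells*, are convex. We show by induction on $L$, for all $n$ at once, that there are at most $t^{-n}(1+t)^L$ cells.

For $L=0$ there is one cell. For $L\geq1$, the function $f_L$ splits each cell of $f_1,\dots,f_{L-1}$ into at most two. If $f_L$ is constant, it splits none. Otherwise, every split cell meets the hyperplane $\{f_L=0\}$ by convexity, and distinct split cells give distinct cells of $f_1,\dots,f_{L-1}$ within this $(n-1)$-dimensional space. In both cases the number of cells is at most

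$$
t^{-n}(1+t)^{L-1}+t^{-(n-1)}(1+t)^{L-1}=t^{-n}(1+t)^L,
$$

which completes the induction.

Now fix the data and the discrete part of $x\in C$. The rows of type (a) hold, and the status of each row of type (b) is fixed. The sampled rows of type (c) give $kN$ affine functions of the continuous part of $x$, whose cell therefore determines $S(x)$. Since there are $k_d$ discrete parts,

$$
\Pi\le k_d\,t^{-n}(1+t)^{kN}.\tag{8}
$$

*Step 3: Comparison.* Take $t=\varepsilon/(3k)$, so that $(1+t)^{kN}\le e^{\varepsilon N/3}$. By concavity, $\ln(1+\varepsilon)\ge\varepsilon\ln2\ge2\varepsilon/3$. Thus (7) and (8) give (4), and (5) says that the right-hand side of (4) is at most $\beta$. Finally, (6) implies (5) by termwise comparison, because

$$
\ln\frac{3k}{\varepsilon}\le\ln k+\ln\frac{40}{\varepsilon}\le(1+\ln k)\ln\frac{40}{\varepsilon}\le\log_2(4ek)\ln\frac{40}{\varepsilon}.\qquad\square
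$$

**Remark 1 (measurability).** Step 1 only bounds the sections of an event and applies Fubini's theorem, so $x$ need not be chosen measurably.

The events themselves are measurable. By Fourier–Motzkin elimination, solvability of a finite system of weak and strict linear inequalities is a Borel condition on the coefficients. The event that $S$ is a violation pattern is a finite union of such conditions. For each discrete part, the set $\{V>\varepsilon\}$ is open by Fatou's lemma, and hence is a countable union of closed boxes. So each $F_S$, including $F=F_\emptyset$, is a countable union of such conditions.

### 3.2. Global feasibility guarantees

**Assumption 2.** Assumption 1 holds for every $i\in[m]$.

Manieri et al. (2023) also assume that different agents' datasets are independent. This is not needed, and the next statement contains their Theorem 2.

**Theorem 2.** *Let $\varepsilon_i,\beta_i\in(0,1)$ for $i\in[m]$, and set $\varepsilon=\sum_i\varepsilon_i$ and $\beta=\sum_i\beta_i$. In the setting of Section 2 and under Assumption 2, suppose that every $N_i$ satisfies (5) or (6). Then, with confidence at least $1-\beta$, either (1) is infeasible or every feasible solution of (1) satisfies (2).*

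**Proof.** By Theorem 1 and the union bound, with probability at least $1-\beta$ none of $F_1,\dots,F_m$ occurs. In that case every feasible solution of (1) has $V_i(x_i)\le\varepsilon_i$ for all $i$, because $x_i\in\mathcal X_i$. A second union bound gives

$$
\mathbb P\{\delta: x_i\notin X_i(\delta)\text{ for some }i\}\le\sum_{i=1}^mV_i(x_i)\le\varepsilon.\qquad\square
$$

### 3.3. Common dataset and local uncertainty cases

Suppose that all agents share one dataset of $\bar N$ independent samples. The stacked vector $(x_1,\dots,x_m)$ can then be treated as the decision of a single agent, with $n_c=\sum_in_{c,i}$, $k_c=\sum_ik_{c,i}$ and $k_d=\prod_ik_{d,i}$. For $\varepsilon,\beta\in(0,1)$, Theorem 1 gives the conclusion of Theorem 2 whenever

$$
\bar N\ge\frac3\varepsilon\left[n_c\ln\frac{3k_c}\varepsilon+\ln\frac{k_d}\beta\right].\tag{9}
$$

Using (6) in place of (5) recovers the bound of Falsone et al. (2020), as restated in Manieri et al. (2023, Eq. (32)).

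Suppose instead that $X_i$ depends only on a subvector of $\delta$. Then agent $i$ needs samples of that subvector only. Theorem 1 applies to its marginal law, and the proof of Theorem 2 is unchanged.

## 4. Comparison with earlier proofs and bounds

The proof of Theorem 1 in Manieri et al. (2023) invokes five results stated in Alamo et al. (2009):

1. a reduction to relative deviations;
2. the VC relative deviation inequality;
3. the Sauer–Shelah lemma;
4. a VC dimension bound for Boolean combinations of polynomial inequalities;
5. a lemma that solves the resulting implicit inequality for $N$.

Step 1 replaces the first two, and Step 2 replaces the next two. The fifth is unnecessary because (4) is a pure exponential in $N$.

The shortest route we know from earlier work combines a count of cells with a ghost-sample bound, so that is the more demanding comparison. The counting part is common to that route and ours. Step 2 is the classical induction for hyperplane arrangements (Matoušek, 2002, Section 6.1), applied to the familiar majorant $t^{-n}(1+t)^L$ of $\sum_{j\le n}\binom Lj$. Counting sign patterns to bound the complexity of a class is also standard (Goldberg & Jerrum, 1995).

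The simplification lies in the probabilistic part, where the earlier arguments proceed as follows.

- Blumer et al. (1989) draw a ghost sample, prove a binomial tail estimate to show that a bad decision is likely to violate many ghost points, and then randomly exchange points between the two samples.
- The moment method of Hanneke and Kontorovich (2026, Section 4) draws $q$ ghost points and uses the fact that they are all errors with probability $V^q$. It then averages over the $\binom{N+q}{q}$ positions of the ghost points, estimates this binomial coefficient, and tunes $q$. Moments of the violation probability are also central in Campi and Garatti (2008).

Step 1 borrows the factor $V^q$ from the moment method. It also borrows, from sample compression proofs (Floyd & Warmuth, 1995), the device of fixing a decision from part of the data and testing it on the rest. The new observation is that deleting samples preserves failure, that is, $F\subseteq F_S$. Every subset of the original data can therefore act as the test set, and the binomial theorem adds up all their contributions. This removes the ghost sample, the exchange argument, the tail or binomial-coefficient estimate, and the choice of $q$. Step 1 does not use linearity of the constraints, except for the measurability check in Remark 1.

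The resulting bound is also smaller. The factor multiplying $n_{c,i}$ in (6) is a product of two logarithms, whereas in (5) it is a sum. This change of form comes from counting cells directly, and the ghost-sample route would also give it, with other constants. As an example, take a single agent with the parameters used by Manieri et al. (2023): $n_c=10$, $k_c=15$, $k_d=2^5$, $\varepsilon=0.01$ and $\beta=10^{-6}$. Then (6) requires about $6.2\times10^5$ samples, while (5) requires about $3.0\times10^4$.

## 5. Conclusions

For uncertain linear local constraints with finitely many discrete combinations and independent samples within each dataset, the guarantees of Manieri et al. (2023) follow from two counts of the violation patterns on the data. The expected number of patterns is at least $(1+\varepsilon)^N$ times the failure probability, while the number of patterns is bounded by a count of cells in hyperplane arrangements. Comparing the two gives the local guarantee with a smaller sample size, and two union bounds give the global one.

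## References

Alamo, T., Tempo, R., & Camacho, E. F. (2009). Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems. *IEEE Transactions on Automatic Control*, 54(11), 2545–2559.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4), 929–965.

Campi, M. C., & Garatti, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19(3), 1211–1230.

Csikós, M., & Mustafa, N. H. (2022). Optimal approximations made easy. *Information Processing Letters*, 176. arXiv:2008.08970.

de Farias, D. P., & Van Roy, B. (2004). On constraint sampling in the linear programming approach to approximate dynamic programming. *Mathematics of Operations Research*, 29(3), 462–478.

Falsone, A., Molinari, F., & Prandini, M. (2020). Uncertain multi-agent MILPs: A data-driven decentralized solution with probabilistic feasibility guarantees. *Proceedings of Machine Learning Research*, 120, 1000–1009.

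Floyd, S., & Warmuth, M. (1995). Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning*, 21(3), 269–304.

Goldberg, P. W., & Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 131–148.

Hanneke, S., & Kontorovich, A. (2026). Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845.

Haussler, D., & Welzl, E. (1987). ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 127–151.

Lam, H., & Li, F. (2022). General feasibility bounds for sample average approximation via Vapnik–Chervonenkis dimension. *SIAM Journal on Optimization*, 32(2). arXiv:2103.01324.

Manieri, L., Falsone, A., & Prandini, M. (2023). Probabilistic feasibility in data-driven multi-agent non-convex optimization. *Annual Reviews in Control*, 56, 100925.

Matoušek, J. (2002). *Lectures on discrete geometry*. Springer.

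Vapnik, V. N., & Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16(2), 264–280.
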